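# Stackelberg buyers with arbitrary value distributions in repeated auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller learns a personalized reserve price in an exploration stage and applies it in an exploitation stage, against a bidder who commits to one strategy. Calauzènes, Nedelec, Perchet and El Karoui found the form of the bidder's best response when both the value and the bid distribution are quasi-regular. We remove both restrictions. For every value distribution with finite mean, we construct the best quasi-regular response and the best response among all randomized strategies.

Under mild conditions, truthful bidding is never optimal, however short the exploitation stage, and we compute the exact leading term of the gain from manipulation. The known symmetric equilibria do not survive quasi-regular deviations. Finally, we solve the problem against a seller with $n$ samples, including the exact constant in the bidder's loss.

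## Introduction

A seller who knows a bidder's value distribution can use it to choose a reserve price [5]. On advertising platforms she has only past bids, and a bidder who returns many times can shape those bids to lower her future reserve. Amin, Rostamizadeh and Syed [6] showed that this obstructs learning when the buyer is patient.

The bidder's side of the problem is a Stackelberg game. Tang and Zeng [2, Theorems 6.4 and 6.6] found the form of the best response for regular values when exploration costs the bidder nothing. In that setting, Nedelec et al. [3] showed that thresholding improves a strategy even for irregular values. The survey [4] covers this literature.

Calauzènes et al. [1] gave the exploration stage a weight $\alpha$ in the bidder's utility. Their main theorem says that, for quasi-regular values, the best quasi-regular response has two thresholds. Within a smaller one-threshold family, they found a phase transition to truthful bidding and two symmetric equilibria. They also bounded the reserve that a seller with finitely many samples learns from one family of strategies.

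We answer three questions that these results leave open.

1. What is the best response for an arbitrary value distribution, with or without the quasi-regularity constraint on bids?
2. Do the phase transition and the equilibria persist when bidders can play that best response?
3. What is the most a bidder can obtain from a seller who has only $n$ samples?

## 1 Framework and contributions

The bidder's value $X\ge0$ has distribution $F$, with $0<\mathbb EX<\infty$. Atoms and gaps are allowed. Put
$$S(y)=\mathbb P(X\ge y),\qquad \rho_X(y)=yS(y),\qquad R^*=\max\rho_X .$$
Let $v(u)=\sup\{y\ge0:S(y)\ge u\}$ for $0<u\le1$, let $v(u)=0$ for $u>1$, and let $W(d)=\int_0^d v$. The function $v$ is nonincreasing and left-continuous. A distribution is *quasi-regular* if its revenue curve is quasi-concave.

**The two-stage process.** In each stage the bidder wins, and pays the price, if her bid is at least the price.

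1. *Exploration* has weight $\alpha\in[0,1]$ and price $Y_1\sim G_1$.
2. *Exploitation* has weight $\tau=1-\alpha$ and price $\max(Y_2,r)$, where $Y_2\sim G_2$ and $r$ is the reserve.

The $Y_i$ are positive and independent of the bidder's value and bid. The lazy second price auction of [1], with competition $G$ and exploration reserve $H$, corresponds to $G_1=GH$ and $G_2=G$. Write
$$G_\alpha=\alpha G_1+\tau G_2,\qquad \mu_r=\alpha\,\mathrm{Law}(Y_1)+\tau\,\mathrm{Law}(\max(Y_2,r)).$$

**Strategies.** The bidder uses the same, possibly randomized, bid $B$ in both stages. Its *demand curve* is $D(y)=\mathbb P(B\ge y)$, and its revenue curve is $\rho_D(y)=yD(y)$. Her expected utility at price $y$ is at most $\varphi(y,D(y))$, where
$$\varphi(y,d)=W(d)-yd .$$
Equality holds at all prices when $X=v(U)$ and $B=\sup\{y:D(y)\ge U\}$ with $U$ uniform. We therefore identify strategies with demand curves. Truthful bidding is $D=S$. The utility under reserve $r$ is
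$$\Phi(D,r)=\int\varphi(y,D(y))\,\mu_r(dy).$$

A pair $(D,r)$ is *feasible* if $r$ maximizes $\rho_D$ and $R=\rho_D(r)>0$. As in [1], the seller chooses the least maximizer, and $U_\alpha(D)$ denotes the resulting utility. Until Section 4 we consider only strategies that admit a feasible pair.

We study the class $\mathcal A$ of all strategies and the class $\mathcal Q$ of those with $\rho_D$ quasi-concave. The latter is the class of [1], chosen there because it makes the seller's optimization predictable. In either class, $V=\sup U_\alpha$. A feasible pair is *optimal* if $\Phi(D,r)=V$.

**Contributions.** Theorem 1 gives the best response in both classes for every $F$. Theorems 2–4 answer the second question, and Theorem 5 answers the third. All proofs are in the appendices.

## 2 Understanding the best response of the bidder

Fix a reserve $r$ and a monopoly revenue $R$ with $0<R\le r$, and put $q=R/r$. In the class $\mathcal A$, define
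$$D_{r,R}(y)=\min\Big\{\frac Ry,\ \max\big\{S(y),\,q\mathbf 1_{y\le r}\big\}\Big\}.\tag{1}$$

In the class $\mathcal Q$, we build the revenue curve one level at a time. The marginal utility of raising it through level $t>0$ at price $y>0$ is
$$k(t,y)=\frac{v(t/y)}{y}-1 .$$
For $0<t\le R$, define two endpoints.

- Let $a_t$ be the smallest maximizer of $\int_{[a,t/q)}k(t,y)\,\mu_r(dy)$ over $a\in\{t/q\}\cup\{a<t/q:\rho_X(a)\ge t\}$.
- Let $z_t$ be the largest maximizer of $\int_{(r,z]}k(t,y)\,\mu_r(dy)$ over $z\in\{r\}\cup\{z>r:\rho_X(z)\ge t\}$.

With $\sup\emptyset=0$, set
$$D_{r,R}(y)=\frac1y\sup\{t\in(0,R]:a_t\le y\le z_t\}.\tag{2}$$
In either class, let $\Psi(r,R)=\Phi(D_{r,R},r)$.

**Theorem 1.** *For every $F,G_1,G_2$ and $\alpha$, the following hold in each of the classes $\mathcal A$ and $\mathcal Q$.*

1. *The curve $D_{r,R}$ belongs to the class, and $(D_{r,R},r)$ is feasible with revenue $R$. Every feasible pair $(D,r)$ in the class with revenue $R$ satisfies*
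$$\Phi(D,r)\le\Psi(r,R)\le U_\alpha(D_{r,R}).$$
2. *We have $V=\sup_{0<R\le r}\Psi(r,R)$, and $\Psi$ is concave in $R$.*
3. *If $G_1,G_2$ are continuous, the supremum is attained, so some $D_{r,R}$ is a best response. In $\mathcal A$, every optimal pair $(D,r)$ then satisfies $D=D_{r,R}$ $\mu_r$-almost everywhere.*

**Remark 1.** If $F$ is continuous and quasi-regular, it suffices in $\mathcal Q$ to consider the strategies
$$\beta(x)=\begin{cases}R/S(x),&x_0<x\le x_1,\\ x,&\text{otherwise,}\end{cases}\tag{3}$$
where $x_0\le\min\{\rho_X\ge R\}$ and $x_1=\max\{\rho_X\ge R\}$. This recovers Theorem 1 of [1]. When $\rho_X$ has several peaks, (3) need not be quasi-regular. Formula (2) then decides which valleys to fill and which peaks to cut, according to the competition.

For regular $F$ and $q=1$, the shape (1) is the one Tang and Zeng [2] found at $\alpha=0$. Flat revenue curves also arise in buyer-optimal information design [8]. Optimizing level by level is a classical idea in isotonic regression [9], and the argument that the levels are nested is of Topkis's type [10]. Here one must also show that the levels assemble into a bid distribution.

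## 3 Welfare sharing between the seller and best-responding buyers

Several results below use the following assumption, which places no shape restriction on $F$.

**(A)** $\alpha<1$, $X>0$ almost surely, $G_1$ and $G_2$ are continuous, and $G_2(y)>0$ for all $y>0$.

### 3.1 Absence of a phase transition

**Theorem 2.** *Assume (A).*

1. *In either class, every optimal pair $(D,r)$ with revenue $R$ satisfies*
$$\int_{\{y>r:\ \rho_D(y)=R\}}k(R,y)\,dG_\alpha(y)\ \ge\ \tau G_2(r)>0 .\tag{4}$$
*Consequently $R<R^*$, and truthful bidding is not a best response.*
2. *Suppose also that $\alpha>0$, that $G_1>0$ on $(0,\infty)$, and that $F$ is continuous and quasi-regular with $0$ in its support. Then no strategy (3) with $x_0=0$ is a best response in $\mathcal Q$.*

Thus neither regime of the phase transition in [1, Lemma 2] is optimal outside the one-threshold family.

For example, let $F,G_1,G_2$ be uniform on $[0,1]$. In that family, truthful bidding is optimal for $\alpha$ above about $0.762$ [1]. But (3) with $x_0=1/4$ and $x_1=1/2$ beats truthful bidding for every $\alpha\le0.99$.

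**Remark 2.** Part 2 contradicts Lemma 1 of the arXiv version of [1], which gives $x_0=0$ for small $\alpha>0$ when, for instance, $F,G,H$ are uniform. The utility formula behind that lemma omits the term $\alpha S(x_0)\int_{x_0}^rG_1(y)\,dy$. This term comes from the jump of the bid from $x_0$ to $r$. Theorem 1 of [1] is unaffected.

### 3.2 The gain when exploitation is short

**Theorem 3.** *Assume (A) and the following.*

- *The curve $\rho_X$ has a unique maximizer $m$, $F$ has a $C^1$ density near $m$, and $c=-\rho_X''(m)/2>0$.*
- *The function $G_1$ is strictly increasing on $[0,m]$ and has a continuous positive density $g$ near $m$.*
- *For the class $\mathcal Q$, $F$ is quasi-regular.*

*Put $\lambda=g(m)/(2mS(m))$, $\theta=S(m)G_2(m)$, and*
$$(p,K)=\Big(6,\frac{\lambda c^3}{3S(m)}\Big)\ \text{ in }\mathcal A,\qquad (p,K)=\Big(5,\frac{9\lambda c^2}{80}\Big)\ \text{ in }\mathcal Q .$$
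*As $\tau\to0$, the optimal reserves and the optimal utility satisfy*
$$m-r\sim\delta_\tau:=\Big(\frac{\tau\theta}{pK}\Big)^{1/(p-1)},\qquad V-U_\alpha(S)\sim\Big(1-\frac1p\Big)\tau\theta\,\delta_\tau .$$

The gain over truthful bidding has order $\tau^{6/5}$ in $\mathcal A$ and $\tau^{5/4}$ in $\mathcal Q$. The best quasi-regular response therefore captures a vanishing fraction of the available gain.

### 3.3 Symmetric Nash equilibria

**Theorem 4.** *Let $N\ge2$ bidders have i.i.d. positive values whose support contains $0$. Let $0<\alpha<1$, and let the auctions be lazy second price auctions with no reserve during exploration. In neither $\mathcal A$ nor $\mathcal Q$ is there a Nash equilibrium in which all bidders commit to the same atomless bid distribution.*

Both equilibria of [1, Theorem 4] have atomless bids. For every $0<\alpha<1$, they are therefore broken by a quasi-regular deviation. For unrestricted strategies, regular values and eager reserves, non-existence at $\alpha=0$ is due to Tang and Zeng [2, Theorem 6.5].

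## 4 Robustness to sample approximation by the seller

The seller now computes a reserve $\hat r$ from $n$ independent bids. Let $V_n=\sup_D\mathbb E\,\Phi(D,\hat r)$, over all demand curves. In this section $V$ and $\Psi$ refer to $\mathcal A$, and $\varepsilon_n=\sqrt{(\log n)/n}$.

Call the seller's rule *accurate* if, for every $L$,
$$\sup_D\ \mathbb E\Big[\big(\max_{y\le L}\rho_D(y)-\rho_D(\hat r)\big)\mathbf 1_{\hat r\le L}\Big]=o(\varepsilon_n).$$
Empirical revenue maximization (ERM) is accurate under any tie-breaking. Define
$$C^*=\min_{(r,R)\in\arg\max\Psi}\ \int_{y>r}\sqrt{R(y-r)}\;k(R,y)_+\,dG_\alpha(y).$$

**Theorem 5.** *Assume (A). The minimum $C^*$ exists and is positive. For every accurate rule,*
$$V_n\le V-(C^*-o(1))\,\varepsilon_n .$$
*If the rule is ERM and $\mathbb EX^{3/2}<\infty$, then*
$$V_n=V-(C^*+o(1))\sqrt{\frac{\log n}{n}} .$$

To attain this value, the bidder starts from (1) and lowers the revenue cap at each price $y>r$ by about $\varepsilon_n\sqrt{R(y-r)}$.

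The idea of leaving a margin against sampling error appears in [1, Theorem 5] and [3]. For finite games, Muthukumar and Sahai [7] obtain a loss of order nearly $n^{-1/2}$ and the bound $V_n\le V+O(n^{-1/2})$. Theorem 5 treats a continuum of bids and prices, and its two bounds agree in the constant.

## 5 Conclusion

For any value distribution, the bidder's problem reduces to a search over the reserve and a concave problem in one variable. Under (A), a long exploration stage limits manipulation but never removes it. We leave open the equilibria with atoms, with asymmetric play, or with randomization over commitments.

## Appendix A: Technical lemmas

For $y,u>0$, we have $v(u)\ge y$ if and only if $u\le S(y)$. This has two consequences.

- The function $\varphi(y,\cdot)$ is concave, with maximum $\mathbb E(X-y)_+$ at $S(y)$. It decreases strictly after $S(y)$. It increases strictly before $S(y)$ unless $y$ is an atom of $F$.
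- We have $k(t,y)\ge0$ if and only if $\rho_X(y)\ge t$.

The set $\{\rho_X\ge t\}$ is compact, since $\rho_X$ is upper semicontinuous and vanishes at $0$ and at infinity. Hence $k(t,\cdot)$ is bounded. Also $k\ge-1$, and $k$ is nonincreasing and left-continuous in $t$.

Since $\varphi(y,D(y))=\int_0^{\rho_D(y)}k(t,y)\,dt$, Fubini's theorem gives, whenever $\rho_D\le R$,
$$\Phi(D,r)=\int_0^R\int_{\{\rho_D\ge t\}}k(t,y)\,\mu_r(dy)\,dt .\tag{5}$$

**Lemma 1.** *If $r<r'$ and $\rho_D\le M$ on $[r,r']$, then*
$$\Phi(D,r)\ge\Phi(D,r')+\tau G_2(r)\big[W(D(r))-W(D(r'))\big]-\tau\big(M-\rho_D(r')\big).$$
*In particular, if $r'$ maximizes $\rho_D$, every lower reserve is at least as good for the bidder.*

*Proof.* The prices differ only in stage 2, when $Y_2<r'$. With $y=\max(Y_2,r)$, the difference in utility is then
$$[W(D(y))-W(D(r'))]-[\rho_D(y)-\rho_D(r')].$$
The first bracket is nonnegative, and $y=r$ with probability $G_2(r)$. The second bracket is at most $M-\rho_D(r')$. ∎

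Call $D$ *reduced* if $\rho_D$ has a maximizer $y_0$ with $\rho_X(y_0)\ge\rho_D(y_0)$.

**Lemma 2.** *In either class, every strategy is weakly dominated by a reduced one.*

*Proof.* Let $R'=\max_y\min(\rho_D(y),\rho_X(y))>0$, attained at $y_0$. Put $D'=\min(D,R'/y)$. This strategy is reduced and stays in the class.

Where $D'\ne D$, we have $\rho_X\le R'$, so $S\le D'\le D$ and $\varphi$ does not decrease. The old reserve still maximizes $\rho_{D'}$, so Lemma 1 applies. ∎

## Appendix B: Proof of Theorem 1

**Part 1.** Let $(D,r)$ be feasible with revenue $R$. Since $D\ge q$ on $(0,r]$, each level set $\{\rho_D\ge t\}$ with $t\le R$ contains $I_t=[t/q,r]$.

In $\mathcal A$, the inner integral in (5) is maximized over sets containing $I_t$ by $I_t\cup\{\rho_X\ge t\}$. These are the level sets of the revenue curve of (1). Formula (1) is clearly a demand curve, with maximal revenue $R$ attained at $r$.

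In $\mathcal Q$, the level sets must be intervals. We proceed in four steps.

*Step 1: $[a_t,z_t]$ is an optimal interval.* The candidate set for $z_t$ is compact. The map $z\mapsto\int_{(r,z]}k\,d\mu_r$ is right-continuous, and its jumps at candidates are nonnegative. It is thus upper semicontinuous on that set, and $z_t$ exists.

Let $J$ be any interval $(r,z)$ or $(r,z]$, possibly unbounded. Let $z'$ be the largest candidate in $\overline J\cup\{r\}$. Replacing $J$ by $(r,z']$ removes only points with $k<0$, and adds at most one point, where $k\ge0$. So $(r,z_t]$ is optimal among all such intervals. The argument for $a_t$ is symmetric.

*Step 2: the intervals are nested.* Let $t<t'$ and suppose $z_t<z_{t'}$. Then $z_{t'}$ is a candidate at level $t$. By Step 1 at level $t'$,
$$\int_{(z_t,z_{t'}]}k(t,y)\,\mu_r(dy)\ge\int_{(z_t,z_{t'}]}k(t',y)\,\mu_r(dy)\ge0 .$$
This contradicts the choice of $z_t$ as the largest maximizer. If $a_{t'}<a_t$, the same argument on $[a_{t'},a_t)$ contradicts the choice of $a_t$.

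*Step 3: $t/a_t=\max(q,S(a_t))$.* If $\rho_X(a_t)>t$, left-continuity gives smaller candidates that are at least as good. Hence $t/a_t\ge S(a_t)$. Also $t/a_t\ge q$. Since $a_t$ is a candidate, one of these is an equality. With Step 2, this shows that $t/a_t$ is at most $1$ and nonincreasing in $t$.

*Step 4: (2) is a demand curve.* Let $\rho(y)=yD_{r,R}(y)$. Its level set $\{\rho\ge t\}=\bigcap_{s<t}[a_s,z_s]$ is a closed interval containing $r$. So $\rho$ is upper semicontinuous and quasi-concave, with maximum $R$ at $r$. In particular, $\rho(y)/y$ is nonincreasing on $[r,\infty)$ and tends to $0$.

Let $y<y'\le r$ and $a_{t'}\le y'$, and put $t=t'y/y'$. Step 3 gives $a_t\le ta_{t'}/t'\le y$, so $\rho(y)\ge t$. Thus $\rho(y)/y\ge\rho(y')/y'$.

Finally, $\rho(y)\le y$ because $t\le a_t$, and a nonincreasing upper semicontinuous function is left-continuous. This completes Step 4.

For each $y$, the conditions $\rho(y)\ge t$ and $y\in[a_t,z_t]$ agree except for at most one $t$. So (5) and Step 1 give $\Phi(D,r)\le\Psi(r,R)$. In both classes, Lemma 1 gives $\Psi(r,R)\le U_\alpha(D_{r,R})$.

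**Part 2.** The formula for $V$ follows from Part 1.

For fixed $r$, the strategies in the class whose revenue is maximal at $r$ form a convex set. In $\mathcal Q$ this is because their revenue curves are nondecreasing before $r$ and nonincreasing after it. On this set, $R$ is linear in $D$ and $\Phi(\cdot,r)$ is concave. The constrained maximum $\Psi(r,R)$ is therefore concave in $R$.

**Part 3.** For a monopoly price $m$ of $F$, the strategy $S(m)\mathbf 1_{y\le m}$ lies in $\mathcal Q$ and has nonnegative utility. This settles attainment if $V=0$.

Suppose $V>0$, and take a maximizing sequence of reduced strategies $D_j$, with reserves $r_j$ and revenues $R_j\le R^*$. We have $\Phi(D_j,r_j)\le w(R_j)$, where
$$w(R)=\int W(R/y)\,dG_\alpha(y)\longrightarrow0\qquad(R\to0).\tag{6}$$
So eventually $R_j\ge R_0$ for some $R_0>0$. As $D_j$ is reduced, $R_0\le r_j\le\max\{\rho_X\ge R_0\}$. The bids are tight because $D_j\le R^*/y$.

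Along a subsequence, $r_j\to r$, $R_j\to R$, and $D_j\to D$ weakly. The limit satisfies $\rho_D\le R$ and $D(r)\ge R/r$, so $(D,r)$ is feasible. In $\mathcal Q$, monotonicity of the revenue curve on each side of $r$ passes to the limit.

The atom of $\mu_{r_j}$ contributes $\tau G_2(r_j)[W(R_j/r_j)-R_j]$, which converges to the corresponding term for $(D,r)$. The remaining integrals converge by bounded convergence, since the $G_i$ are continuous. Hence $\Phi(D,r)=V$.

In $\mathcal A$, $D_{r,R}(y)$ is the projection of $S(y)$ onto the permitted interval $[q\mathbf 1_{y\le r},R/y]$. It is the unique maximizer of $\varphi(y,\cdot)$ there when $y=r$ or when $y$ is not an atom of $F$. The remaining prices are $\mu_r$-null, which proves the last claim. ∎

**Proof of Remark 1.** By Lemma 2, let $D\in\mathcal Q$ be reduced, with reserve $r\le y_0$. Its level sets contain $[t/q,y_0]$. By (5), it is dominated by the curve with level sets $[t/q,y_0]\cup\{\rho_X\ge t\}$ for $t\le R$. These are intervals, since both parts are intervals containing $y_0$.

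Put $\bar x_0=\min\{\rho_X\ge R\}$. The new revenue curve equals $\max(\rho_X,qy)$ up to $\min(r,\bar x_0)$, then $R$ up to $x_1$, and $\rho_X$ afterwards. This is (3), with $S(x_0)=q$ if $r\le\bar x_0$, and $x_0=\bar x_0$ otherwise. ∎

## Appendix C: Proofs for Section 3

### C.1 Proof of Theorem 2

**Part 1.** Under (A), $W$ is strictly increasing on $[0,1]$. By Lemma 1, $r$ is then the least maximizer of $\rho_D$.

For $R'<R$, put $D'=\min(D,R'/y)$ and $r'=R'/q$. The pair $(D',r')$ is feasible, $D'$ is in the class, and $D'(r')=q$. As $R'\uparrow R$, Lemma 1 gives
$$\Phi(D',r')-\Phi(D',r)\ge\tau G_2(r')[W(q)-W(R'/r)]=(R-R')\Big(\tau G_2(r)\frac{v(q)}r+o(1)\Big).$$
By (5) and bounded convergence,
$$\Phi(D,r)-\Phi(D',r)=(R-R')\Big(\int_{\{\rho_D=R\}}k(R,y)\,\mu_r(dy)+o(1)\Big).$$
The atom at $r$ contributes $\tau G_2(r)(v(q)/r-1)$ to the last integral. Since $\Phi(D,r)\ge\Phi(D',r')$, we obtain (4).

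By (4), some $y$ satisfies $v(R/y)>y$. With $u=R/y$, this gives $R^*\ge uv(u)>R$.

**Part 2.** The strategy has reserve $R$. Let the types $u>1-\eta$ bid $v(u)$ instead of $R/u$.

Since $S(R)<1$, for small $\eta$ the new revenue curve is $\max(\rho_X,(1-\eta)y)$ up to $r'=R/(1-\eta)<x_1$, and is unchanged afterwards. It is quasi-concave, with reserve $r'$.

The old revenue curve is flat on $[R,r']$. The loss in stage 2 is therefore at most $W(1)-W(1-\eta)$, which is $o(\eta)$ because $v(1-\eta)\to0$. The gain in stage 1 is
$$\int_{1-\eta}^1\int_{v(u)}^{R/u}(y-v(u))\,dG_1(y)\,du=\eta\Big(\int_0^Ry\,dG_1(y)+o(1)\Big).$$
As $\alpha>0$, the change is profitable. ∎

### C.2 Proof of Theorem 3

Let $\ell(y,d)=\varphi(y,S(y))-\varphi(y,d)\ge0$. Since $\mathbb E(X-y)_+=\int_y^\infty S$,
$$\Phi(D,r)-U_\alpha(S)=\tau\int_r^mS(y)G_2(y)\,dy-\int\ell(y,D(y))\,\mu_r(dy).\tag{7}$$
Call the last integral the *cost*.

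*Localization.* Take optimal pairs as $\tau\to0$. By Theorem 2, (7) is positive. So $r<m$ and $\int\ell\,dG_1\to0$.

Consider any subsequence along which $r\to r_0$, $R\to\tilde R\le R^*$, and $D\to\tilde D$ pointwise. Such subsequences exist by Helly's theorem. By Fatou's lemma, $\tilde D=S$ on a dense subset of $(0,m+\eta)$, for some $\eta>0$.

From $y\tilde D(y)\le\tilde R$ we get $\tilde R=R^*$, so $r_0>0$. From $\tilde D\ge R^*/r_0$ on $(0,r_0)$ we get $\rho_X(r_0)\ge R^*$, so $r_0=m$. Therefore $\delta:=m-r\to0$. By monotonicity, also $D\to S$ uniformly near $m$.

The density of $F$ at $m$ is $S(m)/m$, and $\ell(y,d)=\int_{S(y)}^d(y-v(u))\,du$. Hence, as $(y,d)\to(m,S(m))$,
$$\ell(y,d)\,g(y)=(\lambda+o(1))\,\big(yd-\rho_X(y)\big)^2 .\tag{8}$$

*The cost in $\mathcal A$.* Suppose $R^*-R\ge\eta\delta^2$ along a subsequence, for some $\eta>0$. Then $\rho_X-\rho_D\ge\eta\delta^2/2$ on an interval around $m$ whose length has order $\delta$. The cost is at least of order $\delta^5$, which exceeds $K\delta^6$.

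Suppose instead that $R^*-R=o(\delta^2)$. For $0\le u\le c\delta^2/S(m)$,
$$\rho_D(r-u)-\rho_X(r-u)\ge R-qu-\rho_X(r-u)=c\delta^2-S(m)u+o(\delta^2).\tag{9}$$
Squaring and integrating with (8), the cost is at least $(K-o(1))\delta^6$.

Conversely, $D_{m-\delta,R^*}$ differs from $S$ only on an interval ending at $r$, of length asymptotic to $c\delta^2/S(m)$. There (9) is an equality. Its cost is $(K+o(1))\delta^6+O(\tau\delta^4)$.

*The cost in $\mathcal Q$.* The function $h(u)=(\rho_D(m+\delta u)-R^*)/(c\delta^2)$ is nonincreasing on $[-1,1/2]$. The same rescaling of $\rho_X$ tends uniformly to $-u^2$.

Put $e(u)=u^2-1/4$. It has integral zero on $[-1,1/2]$, and changes sign from positive to negative at $-1/2$. Thus $\int(h+1/4)e\ge0$, and
$$\int_{-1}^{1/2}(h+u^2)^2\,du\ge\int_{-1}^{1/2}e^2\,du=\frac9{80}.$$
By (8), the cost is at least $(K-o(1))\delta^5$.

Conversely, take (3) with reserve $m-\delta$ and $x_1=m+\delta/2$. Then $h\to-1/4$, and prices below the reserve cost $O(\delta^6)$. The total cost is $(K+o(1))\delta^5+O(\tau\delta^4)$.

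*Conclusion.* By (7), the optimal gain is at most
$$(1+o(1))\tau\theta\delta-(1-o(1))K\delta^p .$$
The constructions with $\delta=\delta_\tau$ gain $(1-1/p+o(1))\tau\theta\delta_\tau$. Divide both by $\tau\theta\delta_\tau$. The function $x-x^p/p$ on $[0,\infty)$ has its unique maximum at $1$ and tends to $-\infty$, so both asymptotics follow. ∎

**The example in Section 3.1.** Here $r=1/3$ and $\ell(y,d)=(d-1+y)^2/2$. By (7), the gain is
$$\tau\Big(\frac{13}{324}-\frac1{864}\Big)-\frac{\alpha}{10368}-\int_{1/3}^{1/2}\frac{(y-1/2)^4}{2y^2}\,dy\ \ge\ \frac{404\tau-\alpha-1.2}{10368}.$$
This is positive for $\alpha\le0.99$.

### C.3 Proof of Theorem 4

Suppose an atomless $D$ is a best response to $G_1=G_2=G=(1-D)^{N-1}$. Let its reserve be $r$, with $R=\rho_D(r)$ and $q=D(r)$. If $Y\sim G$, then $1-D(Y)$ has distribution function $s^{N-1}$ on $[0,1]$.

*Step 1: $q=1$.* Otherwise $G(r)>0$. For $q'\in(q,1)$, put
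$$r'=R/q',\qquad D'=\max\{D,\ \min(q',R/y)\mathbf 1_{y\le r}\}.$$
This curve stays in the class, and both $r'$ and $r$ maximize its revenue.

It agrees with $D$ at $r$. It differs from $D$ by at most $q'-q$, and only at prices $y<r$ with $q\le D(y)<q'$. These prices have $G$-measure $O(q'-q)$. Hence
$$\Phi(D',r)\ge\Phi(D,r)-O((q'-q)^2).$$
By Lemma 1, moving the reserve to $r'$ gains at least $\tau G(r')[W(q')-W(q)]$, which has order $q'-q$. This is a contradiction.

So $r=R$, and $G(y)>0$ exactly when $y>R$.

*Step 2: the class is $\mathcal Q$, and $\rho_D$ is flat just above $R$.* Since $S(R)<1$, we can choose $z>R$ with $D(z)>S(R)$.

In $\mathcal A$, replace $D$ by the constant $D(z)$ on $(R,z]$. This moves $D$ toward $S$, strictly on a set of positive $G$-measure, and keeps the reserve. This is a contradiction.

In $\mathcal Q$, replace $\rho_D$ by the constant $\rho_D(z)$ on $(R,z]$. This also moves $D$ toward $S$. If $\rho_D(z)<R$, the move is strict just above $R$, by continuity. Hence $\rho_D=R$ on $[R,z]$.

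*Step 3: the lowest types prefer to withdraw.* Let $D'=\min(D,1-\eta)$. For small $\eta$, it lies in $\mathcal Q$ and has reserve $R/(1-\eta)\le z$. Only competing bids $y$ with $s=1-D(y)<\eta$ are affected.

In stage 1, each gives a gain of at least $(R-v(1-\eta))(\eta-s)$. The expected gain is thus at least $(R-o(1))\eta^N/N$.

In stage 2, each gives a loss of $W(1-s)-W(1-\eta)\le\eta\,v(1-\eta)$. These bids have probability $\eta^{N-1}$, so the expected loss is $o(\eta^N)$.

Since $\alpha>0$, the deviation is profitable. ∎

## Appendix D: Proof of Theorem 5

We use three published inequalities.

- **DKW [12].** The empirical demand curve satisfies $\mathbb P(\sup|\hat D-D|>x)\le2e^{-2nx^2}$. Hence $\mathbb E\sup|\hat D-D|=O(n^{-1/2})$.
- **Bousquet [13].** Let $Z=\sup_f\sum_{i\le n}f(U_i)$, for i.i.d. $U_i$ and a countable family of centered functions with variance at most $1$ and $|f|\le b$. With probability at least $1-e^{-x}$,
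$$Z\le\mathbb EZ+\sqrt{2x(n+2b\,\mathbb EZ)}+bx/3 .$$
- **von Bahr–Esseen [14].** Independent centered variables satisfy $\mathbb E|\sum\xi_i|^{3/2}\le2\sum\mathbb E|\xi_i|^{3/2}$.

ERM is accurate because its revenue deficit on $\{\hat r\le L\}$ is at most $2L\sup|\hat D-D|$.

By (1) and bounded convergence, $\Psi$ is continuous. By Theorem 2, $V>U_\alpha(S)\ge0$. At a maximizer of $\Psi$, $R$ is therefore bounded away from $0$ by (6). Also $R<R^*$ and $r$ is the least maximizer of the revenue of (1), so $r$ is at most any monopoly price of $F$. The maximizers thus form a compact set.

The integral defining $C^*$ is continuous in $(r,R)$, since $v$ has countably many jumps and $G_\alpha$ is continuous. At each maximizer it is positive, by (4). So $C^*$ exists and is positive.

### D.1 No strategy does better

Suppose $\mathbb E\Phi(D_n,\hat r)\ge V-C\varepsilon_n$ along a subsequence, with $C\ge0$. We show that $C\ge C^*$. Write $\rho_n=\rho_{D_n}$.

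*Step 1: a deterministic bound.* Let $2\gamma=V-\alpha\int\varphi(y,S(y))\,dG_1>0$. Choose $R_0>0$ with $w(R_0)\le V-\gamma$. Choose $L$ such that $\mathbb E(X-L)_+\le\gamma$ and $\rho_X<R_0/2$ on $[L,\infty)$. Then $\Phi(D_n,x)\le V-\gamma$ for every reserve $x>L$.

Put $M_n=\max_{y\le L}\rho_n(y)$ and $d_n(x)=(M_n-\rho_n(x))\mathbf 1_{x\le L}$.

If $M_n\le R_0$, then $\varphi(y,D_n(y))\le W(R_0/y)$ for all $y$, so every reserve gives at most $V-\gamma$. Hence $M_n>R_0$ for large $n$.

Let $\kappa=\max\{\sup_yk(R_0/2,y),\,2\mathbb EX/R_0\}$. If $x\le L$ and $T=\rho_n(x)\ge R_0/2$, then
$$\Phi(D_n,x)\le\Psi(x,T)+\kappa d_n(x)-\int_{y>x}k(T,y)_+\,(T-\rho_n(y))_+\,dG_\alpha(y).\tag{10}$$
To see this, split $\int_0^{\rho_n(y)}k(t,y)\,dt$ at level $T$.

- Levels above $T$ contribute at most $\kappa d_n(x)$ if $y\le L$, and at most $0$ if $y>L$.
- Levels below $T$ contribute at most $\varphi(y,D_{x,T}(y))$, by the pointwise optimality of (1).
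- If $y>x$ and $k(T,y)>0$, the latter contribution falls short of that bound by $\int_{\min(T,\rho_n(y))}^Tk(t,y)\,dt\ge k(T,y)(T-\rho_n(y))_+$.

If instead $x\le L$ and $\rho_n(x)<R_0/2$, then $\Phi(D_n,x)\le\mathbb EX\le\kappa d_n(x)$.

*Step 2: a typical reserve.* Define
$$\Delta_n(x)=V-\Phi(D_n,x)+(\kappa+1)d_n(x).$$
By Step 1, $\Delta_n\ge0$ everywhere, and $\Delta_n\ge\gamma$ beyond $L$. By accuracy, $\mathbb E\Delta_n(\hat r)\le(C+o(1))\varepsilon_n$.

By Markov's inequality, there is an event of probability $1-o(1)$ on which $\hat r\le L$ and $d_n(\hat r)=o(\varepsilon_n)$. Averaging over it gives deterministic $r_n\le L$ with
$$d_n(r_n)=o(\varepsilon_n),\qquad \Delta_n(r_n)\le(C+o(1))\varepsilon_n .$$
Put $R_n=\rho_n(r_n)$, and pass to a subsequence with $(r_n,R_n)\to(r,R)$. By (10), the limit maximizes $\Psi$, and
$$\int_{y>r_n}k(R_n,y)_+\,(R_n-\rho_n(y))_+\,dG_\alpha(y)\le(C+o(1))\varepsilon_n .\tag{11}$$

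Fix $\eta>0$. For $r+\eta<x\le L$, Lemma 1 and the bound $\Phi(D_n,r_n)\le V+o(1)$ give
$$\Delta_n(x)\ge\tau G_2(r_n)\Big[W\Big(\frac{R_n}{r_n}\Big)-W\Big(\frac{M_n}{r+\eta}\Big)\Big]-o(1).$$
The right side tends to a positive constant. By Markov's inequality,
$$\mathbb P(\hat r>r+\eta)=O(\varepsilon_n).\tag{12}$$

*Step 3: the necessary margin.* Let $\sigma(y)=\sqrt{R(y-r)}$. We claim that for each $y\in(r,L]$,
$$\liminf\frac{R_n-\rho_n(y)}{\varepsilon_n}\ge\sigma(y).\tag{13}$$
The proof is a change of measure in the manner of Lai and Robbins [11].

Suppose $R_n-\rho_n(y)\le s\varepsilon_n$ along a subsequence, with $0\le s<s'<\sigma(y)$. Since $\rho_n(y)\le M_n$, we have $\rho_n(y)\to R$. The bid law $P$ therefore gives $[r_n,y)$ and $[y,\infty)$ masses
$$\pi_1\to R/r-R/y,\qquad \pi_2\to R/y .$$
Form $P'$ by moving mass $\nu=s'\varepsilon_n/y$ from the first set to the second, rescaling $P$ by a constant on each. Then
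$$n\,\mathrm{KL}(P'\|P)=(1+o(1))\frac{n\nu^2}2\Big(\frac1{\pi_1}+\frac1{\pi_2}\Big)=\Big(\frac{s'^2}{2\sigma(y)^2}+o(1)\Big)\log n .\tag{14}$$

Under $P'$, the revenue at $y$ is at least $R_n+(s'-s)\varepsilon_n$. Revenues at prices $x\le r_n$ are unchanged.

For $r_n<x\le r+\eta<y$, the new demand is $(1-\xi)D_n(x)+\xi D_n(r_n)$, where $\xi=\nu/\pi_1=O(\varepsilon_n)$. The new revenue there is at most $M_n+2\xi\eta$ for large $n$.

For a small fixed $\eta$, every reserve $x\le r+\eta$ thus has revenue deficit at least $(s'-s)\varepsilon_n/2$ under $P'$. By accuracy, the event $E=\{\hat r>r+\eta\}$ satisfies $\mathbb P'(E)\to1$. The data-processing inequality and (12) give
$$n\,\mathrm{KL}(P'\|P)\ge\mathbb P'(E)\log\frac1{\mathbb P(E)}-\log2\ge\Big(\frac12-o(1)\Big)\log n .$$
This contradicts (14) and proves (13).

Fatou's lemma in (11) now gives $C\ge\int_{y>r}\sigma(y)k(R,y)_+\,dG_\alpha\ge C^*$.

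### D.2 A strategy that attains the bound

Take $(r,R)$ attaining $C^*$, with $q=R/r$, and fix $\eta>0$. Choose $L>r$ with $\mathbb E[X\mathbf 1_{X>L}]\le R/4$. Then $\rho_X\le R/4$ beyond $L$. On $(r,L]$, put
$$s(y)=\sqrt{R(y-r)}+\eta,\qquad b_n(y)=\frac{R-(1+\eta)\varepsilon_ns(y)}y .$$
Let $D_n=\min(S,b_n)$ on $(r,L]$, and $D_n=D_{r,R}$ elsewhere. For large $n$, we have $yb_n(y)\ge R/2$, so $D_n$ is a demand curve with revenue maximal at $r$. By bounded convergence,
$$V-\Phi(D_n,r)=\int_{(r,L]}\int_{yb_n(y)}^Rk(t,y)_+\,dt\,dG_\alpha(y)=(C^*+O(\eta)+o(1))\,\varepsilon_n .$$

A reserve $\hat r\le r$ does no harm, by Lemma 1, and every reserve gives utility at least $-R$. It therefore suffices to show that $\mathbb P(\hat r>r)=O(n^{-1/2})$. Generate the bids from uniform variables $U_i$, with $X_i=v(U_i)$, and let $\hat\rho$ be the empirical revenue curve.

*Prices above $L$.* Here $\hat\rho(y)\le n^{-1}\sum X_i\mathbf 1_{X_i>L}$. By von Bahr–Esseen and Markov, this is below $R/2$ except with probability $O(n^{-1/2})$. By Chebyshev, $\hat\rho(r)>R/2$ except with probability $O(1/n)$.

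*Prices in $(r,L]$.* We have $\hat\rho(y)-\hat\rho(r)\le n^{-1}\sum h_y(U_i)$, where
$$h_y(u)=y\mathbf 1_{u\le b_n(y)}-r\mathbf 1_{u\le q}.$$
For large $n$, uniformly in $y$,
$$\mathbb Eh_y=-(1+\eta)\varepsilon_ns(y),\qquad \mathbb Eh_y^2=R(y-r)+O(\varepsilon_n)\le s(y)^2 .$$

Apply Bousquet's inequality to the uniformly bounded functions $(h_y-\mathbb Eh_y)/s(y)$. By left-continuity in $y$, a countable dense set of prices suffices. DKW gives $\mathbb EZ=O(\sqrt n)$.

With $x=\frac12\log n$, we get $Z\le(1+o(1))n\varepsilon_n$ with probability at least $1-n^{-1/2}$. On this event, for large $n$, $\hat\rho(y)<\hat\rho(r)$ for all $y\in(r,L]$.

Hence $V_n\ge V-(C^*+O(\eta)+o(1))\varepsilon_n$. Letting $\eta\to0$ completes the proof. ∎
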